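# How Much Does Adaptivity Cost for the Exponential Mechanism?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who chooses $T$ exponential mechanisms adaptively can cause more privacy loss than one who chooses them in advance. Dong, Durfee and Rogers discovered this gap, conjectured that it collapses as $T\to\infty$, and asked for a strong upper bound on it. We determine its size. For a fixed per-round parameter, the gap collapses as a difference in $\delta$ and as a ratio in $\varepsilon$. As a difference in $\varepsilon$ it diverges: it equals $c\log T+O(1)$ for an explicit $c>0$. As a ratio in $\delta$ it can be $T^{1/2-o(1)}$, and it is $O(\sqrt T)$ uniformly in all parameters. Our starting point is Bok's observation that a Rényi dominating pair can be chosen separately at each order. We show that the cost of adaptivity is governed by how fast this pair moves with the order. This determines optimal composition up to an additive constant for a general class of mechanisms, and gives the third-order term in adaptive channel discrimination.

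## 1 Introduction

Composition theorems determine how many queries a system can answer under differential privacy (DP) [DMNS06]. For the class of all $(\varepsilon,\delta)$-DP mechanisms, one mechanism is the worst case in every round, so choosing queries adaptively does not increase the optimal bound [KOV15].

The exponential mechanism [MT07], the standard tool for private selection, behaves differently. Dong, Durfee and Rogers [DDR20] gave an efficient formula for its optimal nonadaptive composition. They also showed that the adaptive optimum can be strictly larger, and described it by a recursion with a continuous maximization at each level. In their concluding section they conjectured that the gap collapses as the number of rounds grows, and left open a strong nonasymptotic bound on it.

The difficulty is that no single pair of output distributions is the worst case. Bok [Bok26] recently met the same difficulty for DP-SGD with fixed-size batches. He observed that at a fixed Rényi order one member of the relevant family does dominate, and used this to improve on lossless accountants. That member may depend on the order. An adaptive analyst can exploit the dependence by recomputing the relevant order after each answer and switching to the corresponding pair. How much does this gain, and can any strategy gain more?

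### 1.1 Our contributions

We show that a strategy of this kind is optimal up to an additive constant in $\varepsilon$, and we compute its gain (Theorem 1). Consider $T$ exponential mechanisms with a fixed parameter $\eta$, and fix $\delta\in(0,1/2]$. The optimal adaptive and nonadaptive privacy parameters satisfy

$$\varepsilon^{\mathrm A}_T(\delta)-\varepsilon^{\mathrm N}_T(\delta)=\frac{m^2}{2(1-m^2)}\log T+O(1),\qquad m\triangleq\coth\frac\eta2-\frac2\eta. \tag{1}$$

The answer to the conjecture therefore depends on how the gap is measured. Section 5 settles all four natural versions.

| Measure of the gap | Behavior as $T\to\infty$ | Collapses? |
|---|---|---|
| $\varepsilon^{\mathrm A}_T/\varepsilon^{\mathrm N}_T$ at fixed $\delta$ | $1+\Theta(T^{-1}\log T)$ | Yes |
| $\sup_\varepsilon(\delta^{\mathrm A}_T-\delta^{\mathrm N}_T)$ | $\Theta(T^{-1/2}\log T)$ | Yes |
| $\varepsilon^{\mathrm A}_T-\varepsilon^{\mathrm N}_T$ at fixed $\delta$ | $\Theta(\log T)$ | No |
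| $\delta^{\mathrm A}_T/\delta^{\mathrm N}_T$ in the large deviation regime | $\Theta(T^{\gamma})$, with explicit $\gamma\in(0,1/2)$ | No |

For the nonasymptotic question, we prove $\delta_T^{\mathrm A}\le C\sqrt T\,\delta_T^{\mathrm N}$ with an absolute constant $C$ (Theorem 2). The exponent $1/2$ cannot be lowered.

Theorem 1 applies to any family of pairs satisfying a regularity condition. The Rényi DP curve of a family is the upper envelope of the curves of its members. The coefficient of $\log T$ is a normalized difference between the second derivative of this envelope and that of the curve touching it.

### 1.2 Related work

**Accounting for the exponential mechanism.** The bounded range property was introduced in [DR19]. The closest work to ours is [DDR20], whose reduction to binary mechanisms we use. Upper bounds for adaptive composition have come from moment generating functions and concentrated DP [DDR20, CR21, HM25], and more recently from privacy loss distributions and Gaussian DP [GDG+26, CPA26]. At fixed $\delta$, the standard Rényi accountant exceeds the optimal $\varepsilon$ by $\Theta(\sqrt T)$, and the lossless accountant exceeds it by $\Theta(T)$ (Section 5.2). To our knowledge, it was not known whether the gap in (1) is bounded. Work on privacy filters [RHL+26] concerns a different form of adaptivity, in which the privacy parameters themselves are chosen online.

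**Adaptivity in hypothesis testing and control.** Hayashi [Hay09] proved that adaptivity does not improve the error exponents for discriminating two classical channels. Our Lemma 2 is a version of his result, and our main theorem concerns the terms below that scale. Feedback is known to improve second-order coding rates for some channels [WSA20] and to change polynomial exponents for controlled random walks [GPZ14]. There the controller switches between substantially different variances at no cost in drift. Here the best action is unique, and the gain accumulates from vanishing perturbations of it.

**Analytical tools.** We use exponential tilting as in [BR60], normal approximation through the signed root of the rate function [LR80, ZS13], and comparison with sub- and supersolutions of a monotone recursion [BS91].

### 1.3 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi\triangleq1-\Phi$, and $x_+\triangleq\max\{x,0\}$. Whenever a Rényi order $\alpha$ is in use, $\lambda\triangleq\alpha-1$. Removable singularities at $\lambda=0$ are filled in by continuity. The notation $A\asymp B$ means $A=O(B)$ and $B=O(A)$. The positive constants $C$ and $c_0$ may change between occurrences.

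## 2 Preliminaries

### 2.1 Optimal composition over a family of pairs

Let $\{(P_t,Q_t)\}$ be a family of pairs of mutually absolutely continuous distributions. The privacy loss $L_t$ is $\log(\mathrm dP_t/\mathrm dQ_t)$ evaluated at a sample from $P_t$.

**Definition 1 (Optimal composition).** For $\varepsilon\in\mathbb R$, the nonadaptive privacy profile is
$$\delta^{\mathrm N}_T(\varepsilon)\triangleq\sup_{t_1,\dots,t_T}\mathbb E\big(1-e^{\varepsilon-L_{t_1}-\dots-L_{t_T}}\big)_+,$$
where the losses are independent. The adaptive privacy profile is given by
$$\delta^{\mathrm A}_0(\varepsilon)\triangleq(1-e^\varepsilon)_+,\qquad \delta^{\mathrm A}_{n+1}(\varepsilon)\triangleq\sup_t\mathbb E\,\delta^{\mathrm A}_n(\varepsilon-L_t). \tag{2}$$

By backward induction, $\delta^{\mathrm A}_T(\varepsilon)$ is the supremum of $\mathbb E(1-e^{\varepsilon-S})_+$ over adaptive strategies, where $S$ is the total loss. The profiles are 1-Lipschitz, so strategies using countably many indices suffice and measurability causes no difficulty.

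### 2.2 Rényi dominating pairs

Define
$$K_t(\alpha)\triangleq\log\mathbb Ee^{\lambda L_t},\qquad d_t(\alpha)\triangleq\frac{K_t(\alpha)}\lambda,\qquad \rho(\alpha)\triangleq\sup_td_t(\alpha),\qquad\kappa(\alpha)\triangleq\lambda\rho(\alpha).$$
Thus $d_t(\alpha)$ is the Rényi divergence $D_\alpha(P_t\|Q_t)$, which is nondecreasing in $\alpha$. In the terminology of [Bok26], a member attaining $\rho(\alpha)$ is an order-$\alpha$ Rényi dominating pair. Primes on $d_t$ and $K_t$ denote derivatives in $\alpha$ with $t$ held fixed.

For $\alpha>1$, the inequality $(1-e^\varepsilon)_+\le e^{-\lambda\varepsilon}$ and induction give
$$1-e^\varepsilon\le\delta^{\mathrm N}_T(\varepsilon)\le\delta^{\mathrm A}_T(\varepsilon)\le e^{T\kappa(\alpha)-\lambda\varepsilon}. \tag{3}$$
For the families considered below, both profiles are convex in $e^\varepsilon$ and tend to zero. They are therefore strictly decreasing where positive. We denote their inverses on $(0,1)$ by $\varepsilon^{\mathrm A}_T$ and $\varepsilon^{\mathrm N}_T$.

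**Definition 2 (Regular family).** Let $\bar\alpha\ge1$. The family is *regular up to order $\bar\alpha$* if $\sup_t\mathbb Ee^{M|L_t|}<\infty$ for every $M$, and the following hold on an open interval $J$ with $[1,\bar\alpha]\subset J\subset(0,\infty)$.

1. The function $\rho$ is smooth and $\kappa''>0$.
2. The supremum $\rho(\alpha)$ is attained at some $t_\alpha$, and $\omega(\alpha)\triangleq d''_{t_\alpha}(\alpha)$ is Lipschitz.
3. There is a constant $C$ such that, for all $t$ and all $\alpha\in J$,
$$|d_t'(\alpha)-\rho'(\alpha)|+|d_t''(\alpha)-\omega(\alpha)|\le C\sqrt{\rho(\alpha)-d_t(\alpha)}. \tag{4}$$

Condition (4) is what a unique nondegenerate maximum provides in a smooth compact family. The moment condition bounds each derivative of $d_t$ on compact sets, uniformly in $t$. The quantity that will measure the cost of adaptivity is
$$c(\alpha)\triangleq\frac{\rho''(\alpha)-\omega(\alpha)}{2\kappa''(\alpha)}. \tag{5}$$
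It is nonnegative, because $\rho-d_{t_\alpha}$ has a minimum at $\alpha$.

*Tilting* a random variable $X$ by $\lambda$ means reweighting its law in proportion to $e^{\lambda X}$. After tilting by $\lambda$, the loss $L_{t_\alpha}$ has mean $\kappa'(\alpha)$ and variance
$$\sigma^2(\alpha)\triangleq2\rho'(\alpha)+\lambda\omega(\alpha)=\kappa''(\alpha)\big(1-2\lambda c(\alpha)\big). \tag{6}$$
This variance is positive. Otherwise $P_{t_\alpha}=Q_{t_\alpha}$, which forces $\rho(\alpha)=0$ and hence $\kappa\equiv0$.

### 2.3 The exponential mechanism

Given a score of sensitivity one, the exponential mechanism with parameter $\eta>0$ selects an outcome with probability proportional to $\exp(\eta\cdot\text{score}/2)$. It has *$\eta$-bounded range*: for any two adjacent datasets, its privacy loss lies in an interval of length $\eta$ [DR19].

**Fact 1 ([DDR20, Sections 3 and 4]).** The smallest $\delta$ for which every adaptive (respectively, nonadaptive) composition of $T$ mechanisms with $\eta$-bounded range is $(\varepsilon,\delta)$-DP equals $\delta^{\mathrm A}_T(\varepsilon)$ (respectively, $\delta^{\mathrm N}_T(\varepsilon)$) for the family
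$$L_t=\begin{cases}t&\text{with probability }q_t,\\ t-\eta&\text{with probability }1-q_t,\end{cases}\qquad q_t\triangleq\frac{1-e^{t-\eta}}{1-e^{-\eta}},\qquad t\in[0,\eta].$$
The same optimal values hold for the class of exponential mechanisms with parameter $\eta$.

We call this the *bounded range family*.

## 3 Dominating pairs for the exponential mechanism

Let $g(x)\triangleq\log\frac{\sinh(x/2)}{x/2}$. This is the cumulant generating function of the uniform distribution on $[-1/2,1/2]$, so $g$ is even, $g''>0$ and $|g'|<1/2$. The constant in (1) is $m=2g'(\eta)\in(0,1)$.

Maximizing $d_t(\alpha)$ over $t$ also underlies the bounds of [DDR20, HM25]. We need to know, in addition, how the maximizer moves.

**Lemma 1.** The bounded range family is regular up to every order, with
$$\kappa(\alpha)=\alpha g(\alpha\eta)-\lambda g(\lambda\eta)-g(\eta),\qquad t_\alpha=\frac\eta2+g(\alpha\eta)-g(\lambda\eta).$$
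For $\alpha\ge1$,
$$c(\alpha)=\frac{\alpha}{2\kappa''(\alpha)}\Big(\frac{\mathrm dt_\alpha}{\mathrm d\alpha}\Big)^2>0. \tag{7}$$
In particular, $\rho(1)=g(\eta)+\eta m/2$, $\kappa''(1)=\eta^2(1-m^2)/4$ and $c(1)=m^2/(2(1-m^2))$. As $\alpha\to\infty$, we have $\kappa'(\alpha)\to\eta$ and $\lambda c(\alpha)\to1/2$.

The calculation is in Appendix A.1.

## 4 Optimal composition bounds

### 4.1 Characterization up to an additive constant

We parametrize $\delta$ by a Rényi order through
$$z(\alpha)\triangleq\operatorname{sgn}(\lambda)\sqrt{2\big(\lambda\kappa'(\alpha)-\kappa(\alpha)\big)}.$$
This lets one statement cover every $\delta$ from $1/2$ down to values exponentially small in $T$.

**Theorem 1.** Suppose the family is regular up to order $\bar\alpha$. For $T\ge1$ and $\alpha\in[1,\bar\alpha]$, let $\delta=\bar\Phi(\sqrt T\,z(\alpha))$. Then
$$\varepsilon^{\mathrm A}_T(\delta)=T\kappa'(\alpha)+c(\alpha)\log T+O(1),\qquad \varepsilon^{\mathrm N}_T(\delta)=T\kappa'(\alpha)+O(1). \tag{8}$$
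The implied constants depend only on the family and $\bar\alpha$. The adaptive formula also holds uniformly for $\alpha$ in a neighborhood of $[1,\bar\alpha]$.

*Proof sketch.* Define $F_n$ by $F_n(n\kappa'(\alpha))=\bar\Phi(\sqrt n\,z(\alpha))$. Applying the recursion (2) to $F_n$ gives $F_{n+1}$ translated by about $c(\alpha)/n$, and the supremum is nearly attained at $t_\alpha$. These translations sum to $c(\alpha)\log T$. The order changes during the interaction, so we fix the target order $\alpha_0$ and replace $\rho$ by $\rho\pm\theta_0(\alpha-\alpha_0)^4$ for a small $\theta_0>0$. This leaves the value at the target unchanged and absorbs the variation of $c$ at a summable cost $O(n^{-4/3})$. The nonadaptive formula follows from tilting and the Berry–Esseen theorem. Appendices A.2 and A.3 give the full argument. ∎

### 4.2 A bound for finitely many rounds

The Rényi accountant, with the conversion of [BBG+20], gives $\delta^{\mathrm A}_T\le\delta_T^{\mathrm R}$, where
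$$\delta^{\mathrm R}_T(\varepsilon)\triangleq\inf_{\alpha>1}\frac1\alpha\Big(\frac\lambda\alpha\Big)^\lambda e^{T\kappa(\alpha)-\lambda\varepsilon}.$$
This is proved as (3) was, starting from $(1-e^\varepsilon)_+\le\alpha^{-1}(\lambda/\alpha)^\lambda e^{-\lambda\varepsilon}$.

**Theorem 2.** For the bounded range family, and for all $\eta>0$, $\varepsilon\in\mathbb R$ and $T\ge4$,
$$\delta^{\mathrm N}_T(\varepsilon)\le\delta^{\mathrm A}_T(\varepsilon)\le\delta^{\mathrm R}_T(\varepsilon)\le8e^9\sqrt T\,\delta^{\mathrm N}_T(\varepsilon).$$

We prove this in Appendix A.4, without optimizing the constant.

## 5 Asymptotic comparisons

Throughout this section the family is regular up to order $\bar\alpha$. We write $D\triangleq\rho(1)$ and $V\triangleq\kappa''(1)$ for the mean and variance of the loss at the order-one dominating pair.

### 5.1 Comparison between adaptive and nonadaptive composition

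**Corollary 1 (Cost of adaptivity).** The following hold as $T\to\infty$.

(a) For fixed $\delta\in(0,1/2]$,
$$\varepsilon^{\mathrm N}_T(\delta)=TD+\sqrt{TV}\,\bar\Phi^{-1}(\delta)+O(1),\qquad\varepsilon^{\mathrm A}_T(\delta)=\varepsilon^{\mathrm N}_T(\delta)+c(1)\log T+O(1).$$

(b) For fixed $\alpha\in(1,\bar\alpha)$, put $r=\kappa'(\alpha)$ and $I=\lambda r-\kappa(\alpha)$. Then
$$\delta^{\mathrm N}_T(rT)\asymp T^{-1/2}e^{-TI},\qquad\delta^{\mathrm A}_T(rT)\asymp T^{-1/2+\lambda c(\alpha)}e^{-TI}.$$

(c) The largest difference between the profiles is
$$\sup_\varepsilon\big(\delta^{\mathrm A}_T(\varepsilon)-\delta^{\mathrm N}_T(\varepsilon)\big)=\frac{c(1)\log T+O(1)}{\sqrt{2\pi VT}}.$$

*Proof.* For $|w|\le\log T$, the solution of $\sqrt T z(\alpha)=w$ has $\lambda=w/\sqrt{TV}+O(w^2/T)$. Theorem 1 therefore gives
$$\varepsilon^{\mathrm A}_T(\bar\Phi(w))=TD+\sqrt{TV}\,w+c(1)\log T+O(1+w^2).$$
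For $w\ge0$, the same holds for $\varepsilon_T^{\mathrm N}$ without the logarithm. This proves (a).

Since $(1+w^2)\phi(w)$ is bounded, we also obtain
$$\delta^{\mathrm A}_T(\varepsilon)=\bar\Phi\Big(\frac{\varepsilon-TD-c(1)\log T}{\sqrt{TV}}\Big)+O(T^{-1/2}). \tag{9}$$
Monotonicity handles $|w|>\log T$, so (9) is uniform in $\varepsilon$. Repeating the order-one dominating pair and applying the Berry–Esseen theorem gives $\delta^{\mathrm N}_T(\varepsilon)\ge\bar\Phi((\varepsilon-TD)/\sqrt{TV})-O(T^{-1/2})$. This proves the upper bound in (c). For the lower bound, evaluate (9) at $\varepsilon^{\mathrm N}_T(1/2)=TD+O(1)$.

For (b), choose orders $\alpha_\pm$ with $T\kappa'(\alpha_\pm)=rT-c(\alpha)\log T\pm C$. They lie within $O(T^{-1}\log T)$ of $\alpha$. For large $C$, Theorem 1 places $\delta^{\mathrm A}_T(rT)$ between the two values $\bar\Phi(\sqrt Tz(\alpha_\pm))$. Since $(z^2/2)'=\lambda\kappa''$, we have $Tz(\alpha_\pm)^2/2=TI-\lambda c(\alpha)\log T+O(1)$. The estimate $\bar\Phi(w)\asymp e^{-w^2/2}/w$ gives the adaptive claim. The nonadaptive claim follows in the same way. ∎

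Combining Corollary 1 with Lemma 1 proves (1) and the table in Section 1.1. For the exponential mechanism, part (b) covers every $r\in(D,\eta)$. Its exponent $\gamma=\lambda c(\alpha)$ lies in $(0,1/2)$ and tends to $1/2$ as $r\to\eta$. Together with Theorem 2, this gives, for every fixed $\eta>0$,
$$\sup_{\varepsilon<T\eta}\frac{\delta^{\mathrm A}_T(\varepsilon)}{\delta^{\mathrm N}_T(\varepsilon)}=T^{1/2-o(1)}.$$

One can instead let $\eta\to0$ with $T\eta^2/4\to\mu^2\in(0,\infty)$. In that regime a standard argument shows that the two profiles have the same limit. Round $i$ has conditional variance $v_i\le\eta^2/4$ and conditional mean $v_i/2+O(\eta^3)$. Appending a Gaussian mechanism whose loss has variance $T\eta^2/4-\sum_iv_i$ can only increase $\delta$. By the martingale central limit theorem, the total loss then converges to $\mathcal N(\mu^2/2,\mu^2)$ for every sequence of strategies. The constant choice $t=\eta/2$ attains this limit.

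### 5.2 Comparison with existing accountants

Fix $\eta$ and $\delta\in(0,1/2]$. The lossless accountant composes the tight dominating loss distribution of [GDG+26, Theorem 3.1], which has density proportional to $e^{x/2}$ on $[-\eta,\eta]$. Its mean $\eta m$ exceeds $D$ by $\eta g'(\eta)-g(\eta)>0$. This accountant therefore overstates $\varepsilon$ by $\Theta(T)$.

The accountant $\delta_T^{\mathrm R}$ yields $\varepsilon=TD+\sqrt{2TV\log(1/\delta)}+O(\log T)$. It eventually beats the lossless accountant, as [Bok26] found for DP-SGD in many settings. Since $\sqrt{2\log(1/\delta)}>\bar\Phi^{-1}(\delta)$, it still overstates $\varepsilon$ by $\Theta(\sqrt T)$.

### 5.3 Comparison with Strassen's expansion

A family of pairs is also a pair of channels with input $t$. Let $\beta_T(a)$ be the infimum of the type II error for testing $P$ against $Q$ with type I error at most $a$, over randomized strategies with $T$ adaptively chosen inputs.

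**Corollary 2 (Adaptive channel discrimination).** For fixed $a\in(0,1)$,
$$-\log\beta_T(a)=TD+\sqrt{TV}\,\Phi^{-1}(a)+\Big(\frac12+c(1)\Big)\log T+O(1).$$

*Proof.* The achievable pairs of errors form a convex set, so $\beta_T(a)=\sup_\varepsilon e^{-\varepsilon}(1-a-\delta^{\mathrm A}_T(\varepsilon))$. Write $\varepsilon=TD+\sqrt{TV}\Phi^{-1}(a)+c(1)\log T+y$, and let $C$ be a large constant. By (9), the factor in parentheses is negative for $y\le-C$, is at least $c_0/\sqrt T$ at $y=C$, and is always $O((1+|y|)/\sqrt T)$. ∎

For a single pair $c(1)=0$, which recovers the coefficient $1/2$ of [Str62]. Adaptive inputs raise the coefficient whenever $c(1)>0$.

## 6 Discussion

For the exponential mechanism, the cost of adaptivity is unbounded but grows slowly. The coefficient in (1) is asymptotic to $\eta^2/72$ as $\eta\to0$, and is about $0.014$ at $\eta=1$. This is consistent with the expectation in [DDR20] that the gap is small.

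We have not tracked how the $O(1)$ terms in Theorem 1 depend on $\eta$. Doing so would turn (8) into a closed-form accountant. It would also be interesting to treat orders at which the dominating pair jumps. At such orders $\rho$ may have a corner, and Definition 2 does not apply.

## A Deferred details for proofs

### A.1 Proof of Lemma 1

Using $1-e^{-x}=xe^{g(x)-x/2}$, we compute
$$\begin{aligned}\mathbb Ee^{\lambda L_t}&=\frac{(1-e^{-\alpha\eta})e^{\lambda t}-(1-e^{-\lambda\eta})e^{\alpha t-\eta}}{1-e^{-\eta}}\\&=\alpha e^{g(\alpha\eta)-g(\eta)+\lambda(t-\eta/2)}-\lambda e^{g(\lambda\eta)-g(\eta)+\alpha(t-\eta/2)}.\end{aligned}$$
Take $t_\alpha$ and $\kappa(\alpha)$ to be the expressions in the statement. Then $t_\alpha\in(0,\eta)$, because $|g'|<1/2$. With $h=t-t_\alpha$, the last display equals $e^{\kappa(\alpha)}(\alpha e^{\lambda h}-\lambda e^{\alpha h})$. In particular, the factor in parentheses is positive. Hence, for $\alpha>0$,
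$$\frac{\partial}{\partial t}d_t(\alpha)=\frac{\alpha e^{\lambda h}(1-e^h)}{\alpha e^{\lambda h}-\lambda e^{\alpha h}}.$$
This is $-h$ times a smooth positive function that equals $\alpha$ at $h=0$. So $t_\alpha$ is the unique maximizer, and the formula for $\kappa$ is correct. Uniformly on compact sets of orders,
$$\rho(\alpha)-d_t(\alpha)\asymp h^2,\qquad\rho(\alpha)-d_t(\alpha)=\alpha h^2/2+O(|h|^3).$$
The first relation gives (4), since $d_t'$ and $d_t''$ are Lipschitz in $t$ and $d'_{t_\alpha}(\alpha)=\rho'(\alpha)$. The second gives $\rho''-\omega=\alpha\dot t_\alpha^2$, where $\dot t_\alpha\triangleq\mathrm dt_\alpha/\mathrm d\alpha=\eta(g'(\alpha\eta)-g'(\lambda\eta))>0$. Thus $\kappa''=\sigma^2+\alpha\lambda\dot t_\alpha^2$, which is positive on a neighborhood of $[1,\infty)$. This proves regularity and (7).

Let $\pi$ be the probability of the lower value of $L_{t_\alpha}$ after tilting by $\lambda$. Then $\kappa'=t_\alpha-\eta\pi$ and $\sigma^2=\eta^2\pi(1-\pi)$. Put
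$$u(x)\triangleq\frac x{e^x-1}=e^{-g(x)-x/2}=1-\frac x2+xg'(x).$$
Differentiating $\kappa$ gives $\eta\pi=u(\lambda\eta)-u(\alpha\eta)$. For $x\ge0$, the second expression for $u$ gives $0<-u'(x)\le u(x)\le e^{-x/2}$, and the third gives $-u'(x)\le1/2$. Therefore, for $\alpha\ge1$,
$$\pi\le\tfrac12,\qquad\pi\le e^{-\lambda\eta/2},\qquad\eta\pi\le e^{-\lambda\eta/2}. \tag{10}$$

At $\alpha=1$ we have $\pi=(1-m)/2$ and $\dot t_\alpha=\eta m/2$, which give the stated values. As $\alpha\to\infty$, we have $t_\alpha\to\eta$ and $\dot t_\alpha=1/(\alpha\lambda)+O(e^{-\lambda\eta/2})$, while $\pi$ and $\sigma^2$ decay exponentially. The two limits follow. ∎

### A.2 Proof of Theorem 1: adaptive composition

**Setup.** Fix $a_*\in J$ with $a_*<1$. Strict convexity of $\kappa$ gives $\rho(a_*)<\kappa'(1)$. Put $J_i\triangleq[1-ib,\bar\alpha+ib]$ for $1\le i\le5$. We take $b>0$ so small that $J_5\subset J\cap(a_*,\infty)$ and $\kappa'\ge\rho(a_*)$ on $J_5$. We prove the adaptive formula at a target order $\alpha_0\in J_1$. All estimates are uniform in $\alpha_0$.

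For $|\theta|\le\theta_0$, define
$$\rho_\theta(\alpha)\triangleq\rho(\alpha)+\theta(\alpha-\alpha_0)^4,\qquad\kappa_\theta(\alpha)\triangleq\lambda\rho_\theta(\alpha).$$
Choose $\theta_0>0$ small enough that two properties hold. First, $\kappa_\theta''$ is bounded away from zero on $J_5$. Second, if $r=\kappa'_{\pm\theta_0}(\alpha)$ with $\alpha\in J_4$, then for every $|\theta|\le\theta_0$ the equation $\kappa'_\theta(\alpha_\theta)=r$ has a solution with $|\alpha_\theta-\alpha|\le b/2$.

For $r=\kappa_\theta'(\alpha)$ with $\alpha\in J_5$, let
$$I_\theta(r)\triangleq\lambda r-\kappa_\theta(\alpha),\qquad\zeta_\theta(r)\triangleq\lambda\Big(2\int_0^1v\,\kappa_\theta''(1+v\lambda)\,\mathrm dv\Big)^{1/2}.$$
These functions are smooth in $(r,\theta,\alpha_0)$. With primes on $I_\theta$ and $\zeta_\theta$ denoting derivatives in $r$,
$$\zeta_\theta^2=2I_\theta,\qquad\zeta_\theta\zeta_\theta'=I_\theta'=\lambda,\qquad I_\theta''=1/\kappa_\theta''(\alpha). \tag{11}$$
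In particular, $\zeta_\theta'$ is bounded above and away from zero, and $\zeta_0(\kappa'(\alpha))=z(\alpha)$.

We abbreviate the subscripts $\pm\theta_0$ to $\pm$. The comparison functions are
$$F_n^\pm(x)\triangleq\bar\Phi\big(\sqrt n\,\zeta_\pm(x/n)\big)\qquad\text{for }x/n\in\kappa_\pm'(J_4).$$
Outside these ranges we set $F_n^+=1$ and $F_n^-=0$. Inside them, the negative derivative of $F_n^\pm$ is
$$f_n^\pm(x)\triangleq(2\pi n)^{-1/2}\zeta_\pm'(x/n)\,e^{-nI_\pm(x/n)}.$$

**Estimates on the exponential scale.** Away from the target order, exponents suffice. The next lemma is a form of the result of [Hay09], proved here under our assumptions.

**Lemma 2.** Uniformly for $r\in\kappa'(J_5)$, we have $n^{-1/2}\bar\Phi^{-1}(\delta^{\mathrm A}_n(nr))\to\zeta_0(r)$.

*Proof.* The functions are monotone in $r$ and the limit is continuous. It therefore suffices to treat a fixed $r=\kappa'(\alpha)$ with $\alpha\ne1$. Write $I=I_0(r)$.

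Suppose $\alpha>1$. By (3), $\delta^{\mathrm A}_n(nr)\le e^{-nI}$. For the converse, use $t_\alpha$ in every round and tilt by $\lambda$. By the central limit theorem, the event $1\le S-nr\le\sqrt n$ has tilted probability bounded away from zero. Hence $\delta^{\mathrm A}_n(nr)\ge e^{-nI-O(\sqrt n)}$.

Suppose $\alpha<1$. Writing $\mathbf P,\mathbf Q$ for the laws of the transcript, we have
$$1-\delta^{\mathrm A}_n(nr)=\inf_{\text{strategies}}\int\min\{\mathrm d\mathbf P,e^{nr}\mathrm d\mathbf Q\}.$$
The constant strategy $t_\alpha$ and the inequality $\min\{1,e^y\}\le e^{-\lambda y}$ bound this above by $e^{-nI}$.

For the converse, we first claim that $\nu r-K_t(1+\nu)\le I$ for all $t$ and all $\nu\in[-1,0]$. If $1+\nu\ge a_*$, this follows from $K_t(1+\nu)\ge\kappa(1+\nu)$ and convexity of $\kappa$. Otherwise $d_t(1+\nu)\le\rho(a_*)\le r$, and so
$$\nu\big(r-d_t(1+\nu)\big)\le(a_*-1)\big(r-\rho(a_*)\big)\le I.$$

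For each $t$, let $\nu_t$ maximize $\nu r-K_t(1+\nu)$ on $[-1,0]$. Let $R_t$ be the law proportional to $e^{\nu_tL_t}P_t$, and let $m_t$ be the mean of $L_t$ under $R_t$. First-order optimality gives $\nu_t(m_t-r)\le0$ and $(1+\nu_t)(m_t-r)\le0$. Hence
$$\begin{aligned}\mathrm{KL}(R_t\|P_t)&=\nu_tm_t-K_t(1+\nu_t)\le I,\\ \mathrm{KL}(R_t\|Q_t)&=(1+\nu_t)m_t-K_t(1+\nu_t)\le I+r.\end{aligned}$$
The corresponding log-likelihood ratios have uniformly bounded variances under $R_t$.

Run any strategy with answers drawn from the laws $R_t$, and let $\mathbf R$ be the law of its transcript. By Chebyshev's inequality for martingales, with $\mathbf R$-probability at least $1/2$ both $\mathrm d\mathbf P/\mathrm d\mathbf R$ and $e^{nr}\mathrm d\mathbf Q/\mathrm d\mathbf R$ are at least $e^{-nI-C\sqrt n}$. Thus $1-\delta^{\mathrm A}_n(nr)\ge\frac12e^{-nI-C\sqrt n}$.

In both cases the conclusion follows from $\log\bar\Phi(w)\sim-w^2/2$ as $w\to\infty$. ∎

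At fixed $r$ we have $\partial_\theta I_\theta(r)=-(\alpha_\theta-1)(\alpha_\theta-\alpha_0)^4$. By (11) and continuity,
$$\partial_\theta\zeta_\theta(r)=-\zeta_\theta'(r)(\alpha_\theta-\alpha_0)^4.$$
If $r\in\kappa_\pm'(J_4\setminus J_2)$, then $|\alpha_\theta-\alpha_0|\ge b/2$. Thus $\pm(\zeta_0(r)-\zeta_\pm(r))$ is bounded below by a positive constant. Put $\bar c\triangleq\max_{J_1}c$. Lemma 2 now shows that, for all large $n$,
$$\begin{aligned}\delta^{\mathrm A}_n(x)&\le F_n^+(x)&&\text{if }x/n\notin\kappa_+'(J_2),\\ \delta^{\mathrm A}_n(x+\bar c\log n)&\ge F_n^-(x)&&\text{if }x/n\notin\kappa_-'(J_2).\end{aligned} \tag{12}$$
Outside $\kappa_\pm'(J_4)$ these inequalities hold trivially.

**One step of the recursion.** This is where $c$ appears.

**Lemma 3.** Let $\alpha\in J_3$, $x=(n+1)\kappa_\pm'(\alpha)$ and $G=\rho(\alpha)-d_t(\alpha)$. Uniformly in $\alpha$ and $t$, for large $n$,
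$$\frac{\mathbb EF_n^\pm(x-L_t)-F_{n+1}^\pm(x)}{f_{n+1}^\pm(x)}=\sqrt{1+\frac1n}\;\frac{e^{\lambda(d_t(\alpha)-\rho_\pm(\alpha))}-1}\lambda+\frac{c(\alpha_0)+O(|\alpha-\alpha_0|+\sqrt G)}n+O(n^{-2}).$$

*Proof.* We omit the sign on $F,f,I,\zeta$. Put $r=\kappa_\pm'(\alpha)$ and $Y=L_t-r$, so that $x-L_t=nr-Y$. The functions $I,\zeta$ and their derivatives are evaluated at $r$.

Choose a constant $\tau>0$ such that $[r-\tau,r+\tau]\subset\kappa_\pm'(J_4)$ for all $\alpha\in J_3$. For $|y|\le\tau n$, Taylor expansion of $\log f_n$ gives
$$\frac{f_n(nr-y)}{f_n(nr)}=e^{\lambda y}\Big[1-\frac1n\Big(\frac{I''y^2}2+\frac{\zeta''}{\zeta'}y\Big)\Big]+O\big(n^{-2}e^{C|y|}\big).$$
By the moment condition, the event $|Y|>\tau n$ has probability $O(e^{-Mn})$ for every $M$, while $f_n(nr)\ge e^{-Cn}$. Its contribution to either side of the next display is therefore negligible. Integrating over $y$ from $0$ to $Y$ and taking expectations gives
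$$\frac{\mathbb EF_n(nr-Y)-F_n(nr)}{f_n(nr)}=\Psi(\lambda)-\frac1n\Big(\frac{I''}2\Psi''(\lambda)+\frac{\zeta''}{\zeta'}\Psi'(\lambda)\Big)+O(n^{-2}),$$
where
$$\Psi(\nu)\triangleq\mathbb E\int_0^Ye^{\nu y}\,\mathrm dy=\frac{e^{\nu(d_t(1+\nu)-r)}-1}\nu.$$
Next, differentiating $\bar\Phi(\sqrt{n+v}\,\zeta)$ in $v$ gives
$$\frac{F_n(nr)-F_{n+1}(x)}{f_n(nr)}=\frac\zeta{2\zeta'}\int_0^1e^{-vI}\Big(1+\frac vn\Big)^{-1/2}\mathrm dv.$$
We have $\zeta/(2\zeta')=I/\lambda$ and $f_n(nr)=e^I\sqrt{1+1/n}\,f_{n+1}(x)$. So the left side of the lemma equals $\sqrt{1+1/n}\,A+B/n+O(n^{-2})$, where
$$\begin{aligned}A&=e^I\Big(\Psi(\lambda)+\frac{1-e^{-I}}\lambda\Big)=\frac{e^{\lambda(d_t(\alpha)-\rho_\pm(\alpha))}-1}\lambda,\\ B&=-e^I\Big(\frac\zeta{4\zeta'}\int_0^1ve^{-vI}\,\mathrm dv+\frac{I''}2\Psi''(\lambda)+\frac{\zeta''}{\zeta'}\Psi'(\lambda)\Big).\end{aligned}$$

The map $(\nu,y)\mapsto(e^{\nu y}-1)/\nu$ is entire. Hence $B$ is a uniformly Lipschitz function of the bounded vector $(\alpha,d_t(\alpha),d_t'(\alpha),d_t''(\alpha))$. By regularity, this vector lies within $O(|\alpha-\alpha_0|+\sqrt G)$ of its value at $\alpha=\alpha_0$, $t=t_{\alpha_0}$. It remains to show that $B=c(\alpha_0)$ there. By continuity in $\alpha_0$, we may assume $\lambda\ne0$.

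At $\alpha_0$, the functions $\kappa_\pm$ and $\kappa$ agree to third order. Therefore
$$\mathbb Ee^{\lambda Y}=e^{-I},\qquad\mathbb EYe^{\lambda Y}=0,\qquad\mathbb EY^2e^{\lambda Y}=\sigma^2e^{-I}.$$
Put $N=1-e^{-I}$. Integration by parts gives $\Psi'(\lambda)=N/\lambda^2$ and $\Psi''(\lambda)=\sigma^2e^{-I}/\lambda-2N/\lambda^3$. By (11), $\zeta''/\zeta'=1/(\lambda\kappa'')-\lambda/(2I)$. The three terms in the parentheses defining $B$ are thus
$$\frac N{2\lambda I}-\frac{e^{-I}}{2\lambda},\qquad\frac{\sigma^2e^{-I}}{2\lambda\kappa''}-\frac N{\lambda^3\kappa''},\qquad\frac N{\lambda^3\kappa''}-\frac N{2\lambda I}.$$
The terms containing $N$ cancel. By (6), $B=(1-\sigma^2/\kappa'')/(2\lambda)=c(\alpha_0)$. ∎

For the plus sign and any $t$, the first term in Lemma 3 is at most $-c_0(G+(\alpha-\alpha_0)^4)$. For the minus sign and $t=t_\alpha$, it is at least $c_0(\alpha-\alpha_0)^4$. Moreover,
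$$\sup_{y\ge0}\Big(\frac{Cy}n-c_0y^4\Big)=O(n^{-4/3}),\qquad\sup_{G\ge0}\Big(\frac{C\sqrt G}n-c_0G\Big)=O(n^{-2}).$$
Hence there is a constant $C_1$ such that, for large $n$ and $x/(n+1)\in\kappa_\pm'(J_3)$ respectively,
$$\begin{aligned}\sup_t\mathbb EF_n^+(x-L_t)&\le F_{n+1}^+(x)+f_{n+1}^+(x)\big(c(\alpha_0)/n+C_1n^{-4/3}\big),\\ \sup_t\mathbb EF_n^-(x-L_t)&\ge F_{n+1}^-(x)+f_{n+1}^-(x)\big(c(\alpha_0)/n-C_1n^{-4/3}\big).\end{aligned} \tag{13}$$

**Induction on the number of rounds.** Define
$$\Delta_n^\pm\triangleq\frac{c(\alpha_0)}n\pm(C_1+1)n^{-4/3},\qquad s_n^\pm\triangleq\pm s+\sum_{k=n_0}^{n-1}\Delta_k^\pm.$$
We choose $n_0$ large first and $s>0$ afterwards. The claim is that, for all $n\ge n_0$ and all $x\in\mathbb R$,
$$\delta^{\mathrm A}_n(x+s_n^+)\le F_n^+(x),\qquad\delta^{\mathrm A}_n(x+s_n^-)\ge F_n^-(x). \tag{14}$$

At $n=n_0$, the claim is trivial outside a bounded interval, and on that interval $F_{n_0}^+$ is bounded away from $0$ and $F_{n_0}^-$ is bounded away from $1$. By (3), the claim holds when $s$ is large.

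Assume (14) at $n$. If $x/(n+1)\notin\kappa_\pm'(J_2)$, the corresponding inequality at $n+1$ follows from (12), because $s_{n+1}^+\ge0$ and $s_{n+1}^-\le\bar c\log(n+1)$.

Otherwise put $y=x+\Delta_n^\pm$, so that $y/(n+1)\in\kappa_\pm'(J_3)$. The derivative of $\log f_{n+1}^\pm$ is bounded, and so
$$F_{n+1}^\pm(x)=F_{n+1}^\pm(y)+f_{n+1}^\pm(y)\big(\Delta_n^\pm+O(n^{-2})\big).$$
The recursion (2), the induction hypothesis and (13) then give
$$\delta^{\mathrm A}_{n+1}(x+s_{n+1}^+)=\sup_t\mathbb E\,\delta^{\mathrm A}_n(y-L_t+s_n^+)\le\sup_t\mathbb EF_n^+(y-L_t)\le F_{n+1}^+(x).$$
For the minus sign, the same chain holds with the inequalities reversed. None of the requirements on $n_0$ involves $s$, so (14) is proved.

Finally, take $n=T$ and $x=T\kappa'(\alpha_0)$. Both $F_T^\pm(x)$ equal $\bar\Phi(\sqrt Tz(\alpha_0))$, and $s_T^\pm=c(\alpha_0)\log T+O(1)$. This proves the adaptive formula for $T\ge n_0$. For bounded $T$, the value $\delta$ stays in a compact subset of $(0,1)$, and both formulas in (8) follow from (3). ∎

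### A.3 Proof of Theorem 1: nonadaptive composition

Let $\alpha\in[1,\bar\alpha]$ and let $T$ be large. Write $r=\kappa'(\alpha)$, $I=\lambda r-\kappa(\alpha)$, $w=\sqrt{2TI}$ and $\delta=\bar\Phi(w)$. For a sequence $t_1,\dots,t_T$, put
$$\Gamma\triangleq\sum_{i=1}^T\big(\rho(\alpha)-d_{t_i}(\alpha)\big),\qquad W\triangleq\sum_{i=1}^TL_{t_i}-E,$$
where $E$ is an independent standard exponential variable. The privacy profile of this sequence at $x$ is exactly $\mathbb P(W>x)$. We take $x=Tr+s$. For a large constant $s_0$, we show that $\mathbb P(W>x)\le\delta$ for every sequence when $s=s_0$, and that $\mathbb P(W>x)\ge\delta$ for the constant sequence $t_\alpha$ when $s=-s_0$.

**Sequences far from the dominating pair.** Let $\gamma_0>0$ be a small constant, and suppose $\Gamma>\gamma_0T$. Choose a constant $h>0$ with $d_t(\alpha+h)\le d_t(\alpha)+\gamma_0/2$ for all $t$ and $\alpha$. Note that $r\ge\rho(\alpha)$ and $\lambda(r-\rho(\alpha))=I$. Markov's inequality gives
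$$\log\mathbb P(W>Tr)\le(\lambda+h)T\big(\rho(\alpha)-r-\gamma_0/2\big)\le-TI-h\gamma_0T/2.$$
Since $\delta\ge c_0T^{-1/2}e^{-TI}$, this probability is at most $\delta$ for large $T$.

**The remaining sequences.** Suppose $\Gamma\le\gamma_0T$, and tilt $W$ by $\lambda$. Write $\tilde{\mathbb E}$ for the tilted expectation. Let $v$ be the standard deviation of $W-x$ under the tilt, and let $\mu v$ be its mean. Use $K_t'=d_t+\lambda d_t'$ and $K_t''=2d_t'+\lambda d_t''$. Then (4) and the Cauchy–Schwarz inequality give
$$\mu v=-(\Gamma+s)+O\big(1+\lambda\sqrt{T\Gamma}\big),\qquad v^2=T\sigma^2(\alpha)+O\big(1+\sqrt{T\Gamma}\big).$$
For small $\gamma_0$ we have $v\asymp\sqrt T$. Also $z(\alpha)\asymp\lambda$ and $z(\alpha)=\lambda\sigma(\alpha)+O(\lambda^2)$. Hence
$$\lambda v\asymp w\asymp\lambda\sqrt T,\qquad|\lambda v-w|=O\big(\lambda(1+\sqrt\Gamma+\lambda\sqrt T)\big).$$

Define $H(a,\mu)\triangleq\int_0^\infty e^{-ay}\phi(y-\mu)\,\mathrm dy$, so that $\delta=e^{-TI}H(w,0)$. The tilted summands are independent with bounded third moments, and $y\mapsto e^{-\lambda y}\mathbf 1\{y>0\}$ has total variation at most $2$. The Berry–Esseen theorem therefore gives
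$$\begin{aligned}\mathbb P(W>x)&=\alpha^{-1}e^{-TI-\lambda(\Gamma+s)}\,\tilde{\mathbb E}\big[e^{-\lambda(W-x)}\mathbf 1\{W>x\}\big]\\&=\alpha^{-1}e^{-TI-\lambda(\Gamma+s)}\big(H(\lambda v,\mu)+O(T^{-1/2})\big).\end{aligned} \tag{15}$$

For $a\ge0$, let $\ell(a)$ be the mean of the density proportional to $e^{-ay}\phi(y)$ on $(0,\infty)$. Then $\ell(a)\asymp H(a,0)\asymp1/(1+a)$ and $\partial_a\log H(a,0)=-\ell(a)$. It follows that
$$\log\frac{H(\lambda v,0)}{H(w,0)}=O\big(\lambda(1+\sqrt\Gamma)\big).$$
Jensen's inequality and the log-concavity of $H(a,\cdot)$ give, respectively, the two bounds
$$\mu\ell(a)-\frac{\mu^2}2\le\log\frac{H(a,\mu)}{H(a,0)}\le\mu\ell(a).$$

Put $\beta\triangleq\lambda+T^{-1/2}$ and $\chi\triangleq\ell(\lambda v)/v\asymp1/(T\beta)$. Then $\lambda+\chi\asymp\beta$, $\chi\sqrt T=O(1)$ and $H(w,0)\asymp1/(\beta\sqrt T)$. Substituting these estimates into (15) yields
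$$\frac{\mathbb P(W>x)}\delta=\exp\Big(-(\lambda+\chi)(\Gamma+s)-\xi+O\big(\beta(1+\sqrt\Gamma)\big)\Big)+O\big(\beta e^{-\lambda(\Gamma+s)}\big), \tag{16}$$
where $0\le\xi\le\mu^2/2$. The implied constants do not depend on $s$.

**Upper bound.** Take $s=s_0$ and $T\ge s_0^2$, so that $e^{-\lambda s_0}\le e^{1-\beta s_0}$. The function $-c_0\Gamma+C\sqrt\Gamma$ is bounded above. Hence (16) is at most $e^{-\beta(c_0s_0-C)}(1+C\beta)$, which is at most $1$ for large $s_0$.

**Lower bound.** Take $t_i=t_\alpha$, $s=-s_0$ and $T\ge s_0^4$. Then $\Gamma=0$ and $\mu^2=O(T^{-1/2})$, so (16) is at least $e^{(\lambda+\chi)s_0}(e^{-C\beta}-C\beta)$. This is at least $1$ if $\beta$ is below a small constant $\beta_0$ and $s_0$ is large.

If instead $\beta>\beta_0$, then $\lambda\ge\beta_0/2$ for large $T$, and $\delta\le CT^{-1/2}e^{-TI}$. By the Berry–Esseen theorem, there is a constant $M$, independent of $s_0$, such that the event $0<W-x\le M$ has tilted probability at least $T^{-1/2}$. The first line of (15) then gives $\mathbb P(W>x)/\delta\ge c_0e^{\lambda s_0}$, which is at least $1$ for large $s_0$. ∎

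### A.4 Proof of Theorem 2

Only the last inequality needs proof. If $\varepsilon\ge T\eta$, then $\delta^{\mathrm R}_T(\varepsilon)=0$, because $\rho\le\eta$. Otherwise, by Lemma 1 and continuity, some $\alpha>1$ satisfies $T\kappa'(\alpha)=\varepsilon+\log(\alpha/\lambda)$. With $I=\lambda\kappa'(\alpha)-\kappa(\alpha)$, this order gives
$$\delta^{\mathrm R}_T(\varepsilon)\le e^{-TI}/\alpha. \tag{17}$$

We shift the dominating pair slightly, so that the total loss has an atom at $T\kappa'(\alpha)$. With $\pi$ as in Appendix A.1, let
$$j\triangleq\lfloor T\pi\rfloor,\qquad h\triangleq\eta(T\pi-j)/T,\qquad t\triangleq t_\alpha-h.$$
Then $Th^2\le\eta^2\pi$. Also $t\ge\eta/4$, because $t_\alpha\ge\eta/2$ and $T\ge4$.

Use $t$ in every round, and let $p$ be the probability that exactly $j$ losses take the lower value. On this event the total loss is $Tt-\eta j=T\kappa'(\alpha)$. Hence
$$\delta^{\mathrm N}_T(\varepsilon)\ge p(1-\lambda/\alpha)=p/\alpha. \tag{18}$$

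Let $B_j=\binom Tj\pi^j(1-\pi)^{T-j}$. Undoing the tilt shows that the same event has probability $B_je^{-TI-\lambda Th}$ when $t_\alpha$ is used in place of $t$. Since $q_t\ge q_{t_\alpha}$ and $j\le T\pi$,
$$p\ge B_je^{-TI-\lambda Th}\Big(\frac{q_t}{q_{t_\alpha}}\Big)^{T(1-\pi)}\Big(\frac{1-q_t}{1-q_{t_\alpha}}\Big)^{T\pi}=B_je^{-TI}e^{T(\psi(t)-\psi(t_\alpha))},$$
where
$$\psi(y)\triangleq(1-\pi)\log(1-e^{y-\eta})+\pi\log(e^y-1)+\lambda y.$$

The derivative $\psi'(t_\alpha)$ equals $\partial_tK_t(\alpha)$ at $t_\alpha$, which is zero. With $v=1/(e^{\eta-t_\alpha}-1)$, this reads
$$(1-\pi)v=\lambda+\frac\pi{1-e^{-t_\alpha}}.$$
Put $x=\lambda\eta$. The bound $1/(1-e^{-t_\alpha})\le1+2/\eta$ and (10) give $\eta(1-\pi)v\le x+2$. On $[t,t_\alpha]$,
$$-\psi''(y)=\frac{1-\pi}{4\sinh^2((\eta-y)/2)}+\frac\pi{4\sinh^2(y/2)}\le(1-\pi)v(1+v)+\frac{16\pi}{\eta^2}.$$
Taylor's theorem and (10) now give
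$$\begin{aligned}2T\big(\psi(t_\alpha)-\psi(t)\big)&\le\eta\pi(x+2)+2\pi(x+2)^2+4\\&\le\big(x+2+2(x+2)^2\big)e^{-x/2}+4\le2+\frac{32}e+4<18.\end{aligned}$$

It remains to bound $B_j$. By Chebyshev's inequality, the binomial distribution puts mass at least $3/4$ on at most $3\sqrt T$ integers. Its largest atom therefore has mass at least $1/(4\sqrt T)$. A mode lies in $\{j,j+1\}$, and
$$\frac{B_{j+1}}{B_j}=\frac{(T-j)\pi}{(j+1)(1-\pi)}\le2.$$
Thus $B_j\ge1/(8\sqrt T)$ and $p\ge e^{-TI}/(8e^9\sqrt T)$. Combining this with (17) and (18) proves the theorem. ∎
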